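# OPTIMAL SELECTION POLICIES FOR DEPENDENT CANDIDATE DRUGS WITH EQUAL DEVELOPMENT TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candidate drugs often fail for shared reasons that cannot be observed. For candidates that take equal times to develop, we determine when the myopic selection rule remains exactly optimal under such dependence. Suppose first that there is no feedback from trials, and allow any monotone reward under which each candidate alone has positive value. The rule is optimal at every horizon, for all individual success probabilities, if and only if certain normalized interactions satisfy the ultrametric inequality. We then solve this condition for candidates grouped into lead series, with geometrically diminishing returns. If each series is either good or bad, it holds for every supply of candidates exactly when the prior is a *defect forest*, a hierarchy of independent fatal defects of arbitrary depth. If the qualities of the series are strictly positive and no two are proportional, dependence can occur only within disjoint pairs. For the prior of Charalambous and Gittins (2008) with at least three series, geometric returns are also necessary. Finally, we find a Bayes optimal policy for a portfolio of independent defect forests with good or bad series, assuming immediate feedback, unlimited supplies, and one success probability per project.

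*Keywords:* Pharmaceutical research; dependent arms; myopic policy; ultrametric; sequential search

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90B40, 90C27, 90C40

## 1. Introduction

A *development compound* (DC), or candidate drug, is drawn from a *lead series* (LS) of chemically similar molecules. It may fail in clinical trials for a reason of its own. It may also fail because of its series, a scaffold common to several series, a mechanism common to several scaffolds, or the target itself. A failure seldom identifies its cause, so it casts some doubt on every related compound.

Charalambous and Gittins [1] modeled two such causes, an unachievable target and a bad LS. They took the series to be identically distributed and let the values of successive drugs diminish geometrically. With equal development times, they showed that DCs should be spread evenly over the series. This is what the *myopic* rule does, that is, the rule that always takes the DC of greatest expected additional value. With set-up times they found an optimal cyclic policy. They left the Bayesian problem with feedback from trials for future work. Qu and Gittins [19] later studied forwards induction, a greedy method, and found that it performs well without always being optimal. The question behind this work is which kinds of dependence allow a simple selection rule to be exactly right.

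Exact answers are known for special structures. Independent alternatives are covered by index theory [7], which Nash [16] extended to rewards of product form. The myopic rule is optimal in the search for a single hidden object [2], [9], and Assaf and Zamir [24] extended this to a Bayesian model with one object or with two boxes. For bandits with dependent arms there are results for two arms [5], [11] and for one good arm among many [21]. Keller and Oldale [10] and Zhang [23] obtained index policies on trees, but there the shared factors are inspected before the alternatives below them. When the factors are hidden and arbitrary, submodularity guarantees only the fraction $1-1/e$ of the optimum [17].

This paper gives a necessary and sufficient condition for the case of equal development times, and identifies the models that satisfy it. For good or bad series they are essentially the model of [1], with arbitrary parameters and iterated to arbitrary depth.

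The closest mathematical precedent concerns prices. Dress and Terhalle [4] characterized the set functions that can be optimized greedily after subtracting any additive prices. Reijnierse *et al.* [20] and Lehmann [12] developed the corresponding three-point, or ultrametric, condition. Theorem 2 below is a counterpart in which success probabilities replace prices. Its proof follows the pattern of that literature, with an exchange lemma in one direction and a forced near-tie in the other (compare [12, Theorem 11]). The additive condition cannot be used here, since it fails for the probability of at least one success among three independent candidates with distinct success probabilities.

Two other ideas are borrowed. The kernel in Lemma 2 is a posterior version of the percolation kernel of Lyons [14]. Lemma 6 uses the principle, due to Leontief [13] and developed by Gorman [6], that an invariant ratio of marginal values indicates separability. Converse results for Pandora's rule, of a similar spirit, are given in [18] and [3].

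## 2. Aims

We consider three models. In each of them one DC is selected per period. Model A allows arbitrary interactions between DCs, Model B groups the DCs into series, and Model C adds feedback. Section 3 evaluates the interactions, Section 4 derives the optimal policies, and Section 5 describes what remains open.

**Model A.** There is a finite set $\mathcal C$ of DCs. Each $k\in\mathcal C$ has an individual hurdle, which it clears independently with probability $\alpha_k\in[0,1)$. If $X$ is the set of selected DCs that clear their hurdles, the expected reward is $f(X)$. Here $f$ is any nondecreasing set function with $f(\emptyset)=0$ and $f(\{k\})>0$ for all $k$. It incorporates all shared causes of failure and all competition between drugs. No outcomes are observed during selection.

Let $R(S)$ be the expected reward from selecting $S$. A *schedule* is an ordering of $\mathcal C$, and $S_n$ denotes its first $n$ members. A schedule is *myopic* if each choice maximizes the increase in $R$. It is *uniformly optimal* if, for every $n$, the set $S_n$ maximizes $R$ among sets of size $n$. Given discount factors $\beta_1>\dots>\beta_{|\mathcal C|}>\beta_{|\mathcal C|+1}=0$, the *total expected discounted reward* (TEDR) is

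$$\sum_n\beta_n\{R(S_n)-R(S_{n-1})\}=\sum_n(\beta_n-\beta_{n+1})R(S_n).\tag{1}$$

**Model B.** There are $m$ series, with hidden *qualities* $\theta=(\theta_1,\dots,\theta_m)\in[0,1]^m$. The prior of $\theta$ is arbitrary, subject to $E[\theta_i]>0$. Given $\theta$, DCs succeed independently, and a DC $\ell$ from series $i$ does so with probability $\alpha_\ell\theta_i$. The $(r+1)$th success is worth $d_r\ge0$, where $d_0>0$. Unless stated otherwise, returns are *geometric*:

$$d_r=(1-\lambda)\lambda^r\quad\text{for a fixed }\lambda\in[0,1).$$

When $\lambda=0$, $R(S)$ is the probability of at least one success.

A *supply* is a finite set of DCs, each with a series and a value $\alpha_\ell\in[0,1)$. Every supply gives an instance of Model A. We say that the myopic rule is *always optimal* if, for every supply, every myopic schedule is uniformly optimal.

In [1], $\theta_i=\xi_0\xi_i$, where the $\xi$'s are independent indicators, $E[\xi_0]=b\in(0,1]$, and $E[\xi_i]=c\in(0,1)$ for $i\ge1$. We call this the *two-level prior*.

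**Model C.** A project is as in Model B, with every $\theta_i\in\{0,1\}$. Each series has unlimited DCs, all with the same $\alpha\in(0,1)$. Each outcome is known before the next selection. A DC costs $C\ge0$, and the $(r+1)$th success is worth $\lambda^rV$, where $V>0$ and $0\le\lambda\le1$. A project may begin with a fixed number of costly set-up periods.

A *portfolio* consists of finitely many independent projects, each with its own prior and parameters. In each period we work on one project or stop. The discount factor is $\beta\in(0,1)$.

For portfolios we need the following result of Whittle [22]; see also [8] and [7, Chapter 4].

**Theorem 1.** *Consider finitely many independent discounted Markov decision processes with countable state spaces, finite action sets and bounded rewards. One is operated in each period while the others stay frozen. Suppose that each process has a stationary control rule with the following property: if that process alone is available, together with the option of retiring for a payment $M$, then from every state and for every $M$ it is optimal to follow the rule until retirement. Then it is optimal to control each process by its rule and always to operate a process of greatest Gittins index.*

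The Gittins index is the supremum, over positive stopping times, of expected discounted reward divided by expected discounted time. We also use standard facts about discounted dynamic programming [15].

## 3. The values of a sequence of dependent candidates

### 3.1. Assumptions and notation

*3.1.1. General notation.*

- $S+k$ and $S-k$: the set $S$ with $k$ added or removed.
- $F(x)=\sum_{X\subseteq\mathcal C}f(X)\prod_{k\in X}x_k\prod_{k\notin X}(1-x_k)$.
- $F_i$ and $F_{ij}$: the partial derivatives of $F$.
- $\alpha_S$: the vector equal to $\alpha$ on $S$ and to $0$ elsewhere, so that $R(S)=F(\alpha_S)$.
- $g_i(S)=R(S+i)-R(S)$: the *gain* from $i\notin S$.

The derivative $F_i(x)$ is an average of the nonnegative numbers $f(X+i)-f(X)$. For $x\in[0,1)^{\mathcal C}$ this average gives positive weight to $X=\emptyset$, so $F_i(x)>0$. For distinct DCs we may therefore define the *interaction*

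$$\kappa_{ij}(x)=-\frac{F_{ij}(x)}{F_i(x)F_j(x)},$$

and we write $\kappa_{ij}(S)$ for $\kappa_{ij}(\alpha_S)$.

**Condition U.** *For all distinct $i,j,k$ and all $x\in[0,1)^{\mathcal C}$ with $x_i=x_j=x_k=0$,*

$$\kappa_{jk}(x)\ge\min\{\kappa_{ij}(x),\kappa_{ik}(x)\}.$$

In words, the smallest of the three interactions among any three unselected DCs occurs at least twice. The condition depends only on $f$.

*3.1.2. Defect trees and forests.* Take a finite rooted tree whose leaves are the series, and attach independent variables $\xi_v$, with positive means, to its vertices. At a leaf, $\xi_v$ may have any distribution on $[0,1]$. At every other vertex it is an indicator, and $\xi_v=0$ represents a fatal defect. A *defect tree* is the prior obtained by setting

$$\theta_i=\prod_{v\text{ on the path from the root to }i}\xi_v .$$

A prior is a *defect forest* if the series can be partitioned into blocks so that, away from the point $\theta=0$, the prior equals $\sum_B\pi_BP_B$. Here the $\pi_B$ are positive constants, and $P_B$ is a defect tree on block $B$, with the other qualities set to zero. Thus, given that some series is useful, all useful series lie in one random block, which follows its own tree conditioned to be nonzero.

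Independent series and the two-level prior are defect trees. Search for a single hidden object corresponds to a forest with blocks of size one.

### 3.2. Evaluation of gains and interactions

*3.2.1. Arbitrary rewards.*

**Lemma 1.** *For distinct $i,k\notin S$,*

$$g_i(S+k)=g_i(S)\{1-g_k(S)\kappa_{ik}(S)\},$$

*and the factor in braces is positive.*

*Proof.* Since $F$ is affine in each variable, $g_i(S)=\alpha_iF_i(\alpha_S)$ and

$$F_i(\alpha_{S+k})=F_i(\alpha_S)+\alpha_kF_{ik}(\alpha_S)=F_i(\alpha_S)\{1-g_k(S)\kappa_{ik}(S)\}.$$

Both values of $F_i$ are positive. ∎

*3.2.2. Lead series.* In Model B the interaction of two unselected DCs depends on them only through their series. We therefore also use series as subscripts, with $\kappa_{ii}$ referring to two different DCs from series $i$.

With geometric returns, $N$ successes earn $1-\lambda^N$. If $i(\ell)$ is the series of DC $\ell$, it follows that

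$$F(x)=1-E[w],\qquad w=\prod_\ell\{1-(1-\lambda)x_\ell\theta_{i(\ell)}\}.$$

Call any finite product of factors $1-y\theta_i$, with $0\le y<1-\lambda$, a *weight*. Weights are strictly positive. Differentiation shows that the interaction is

$$\kappa_{ij}(w)=\frac{E[\theta_i\theta_jw]}{E[\theta_iw]\,E[\theta_jw]}.$$

For $\lambda=0$, a weight is the likelihood of a run of failures. Then $E[w]\kappa_{ij}(w)-1$ is the posterior covariance of $\theta_i$ and $\theta_j$ divided by the product of their posterior means.

Condition U holds for every supply if and only if

$$\kappa_{jk}(w)\ge\min\{\kappa_{ij}(w),\kappa_{ik}(w)\}\tag{2}$$

for all weights and all series $i,j,k$, not necessarily distinct. We then call the prior *ultrametric*. The cases with repeated subscripts say only that $\kappa_{jj}\ge\kappa_{ij}$.

**Lemma 2.** *Every defect forest is ultrametric.*

*Proof.* First take a tree and two distinct leaves $i,j$, with last common ancestor $v$. Let $A_v$ be the event that neither $v$ nor any ancestor of $v$ is defective. Outside $A_v$ we have $\theta_i=\theta_j=0$.

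Divide the series into those in the branch at $v$ containing $i$, those in the branch containing $j$, and the rest. Given $A_v$, the three groups are independent, and every weight factorizes over them. Hence $E[\theta_i\theta_jw]\,E[w\mathbf 1_{A_v}]=E[\theta_iw]\,E[\theta_jw]$, that is,

$$\kappa_{ij}(w)=1/E[w\mathbf 1_{A_v}].$$

This cannot decrease as $v$ moves away from the root. For three distinct leaves, two of the last common ancestors coincide and the third is at or below them, which gives (2). The Cauchy–Schwarz inequality gives $E[\theta_iw]^2\le E[\theta_i^2w]\,E[w\mathbf 1_{A_v}]$, so $\kappa_{ii}\ge\kappa_{ij}$.

In a forest, the interactions within block $B$ are those of its tree divided by $\pi_B$, and the interactions between blocks are zero. Thus (2) still holds. ∎

Defects that overlap without being nested violate (2). If $\theta=(\xi\xi',\xi,\xi')$, for independent indicators of mean $c<1$, then $\kappa_{23}(1)=1$ while $\kappa_{12}(1)=\kappa_{13}(1)=1/c$.

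## 4. Optimal selection policies

### 4.1. Model A (arbitrary interactions)

*4.1.1. Background.* To justify a myopic choice we must exchange it for some member of an optimal set. Its advantage has to survive the inclusion of all the other members of that set. We add these one at a time, always choosing the one that interacts least with the myopic choice.

*4.1.2. Optimal policy derivation.*

**Lemma 3.** *Assume Condition U. Let $S$, $T$ and $\{i\}$ be disjoint, with $T\ne\emptyset$, and suppose that $g_i(S)\ge g_j(S)$ for all $j\in T$. Then $R((S\cup T)-j+i)\ge R(S\cup T)$ for some $j\in T$.*

*Proof.* We use induction on $|T|$, the case $|T|=1$ being the hypothesis. Otherwise choose $k\in T$ to minimize $\kappa_{ik}(S)$. For every $j\in T-k$, Condition U gives $\kappa_{jk}(S)\ge\kappa_{ik}(S)$. By Lemma 1,

$$g_j(S+k)\le g_j(S)\{1-g_k(S)\kappa_{ik}(S)\}\le g_i(S)\{1-g_k(S)\kappa_{ik}(S)\}=g_i(S+k).$$

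The induction hypothesis now applies to $S+k$ and $T-k$. ∎

**Lemma 4.** *Suppose that Condition U fails, and fix the discount factors in (1). Then there is an $\alpha$ for which no schedule is uniformly optimal and no myopic schedule maximizes the TEDR.*

*Proof.* Suppose that $\kappa_{jk}<\min\{\kappa_{ij},\kappa_{ik}\}$ at a point $x$ with $x_i=x_j=x_k=0$. Let $H$ be the support of $x$ and $h=|H|$. For small $\varepsilon>0$, put

$$\alpha_i=\frac{\varepsilon+\varepsilon^3}{F_i(x)},\qquad\alpha_j=\frac{\varepsilon}{F_j(x)},\qquad\alpha_k=\frac{\varepsilon}{F_k(x)},$$

and let $\alpha$ agree with $x$ elsewhere.

Adding a new member of $H$ to a subset of $H$ gains at least a positive constant, independent of $\varepsilon$. The gains from $i$, $j$ and $k$ are positive and $O(\varepsilon)$, and the gains from DCs outside $H\cup\{i,j,k\}$ are zero. For small $\varepsilon$, every set not containing $H$ is therefore worse than $H$. It follows that $H+i$ is the unique best set of size $h+1$. Also, every myopic schedule takes $H$ first, then $i$, and then $j$ and $k$ in some order.

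By Lemma 1,

$$R(H+j+k)=F(x)+2\varepsilon-\varepsilon^2\kappa_{jk},$$
$$R(H+i+l)=F(x)+2\varepsilon-\varepsilon^2\kappa_{il}+O(\varepsilon^3),\qquad l=j,k.$$

So for some fixed $\eta>0$ and all small $\varepsilon$, the set $H+j+k$ is better by at least $\eta\varepsilon^2$ than every set of its size containing $H+i$. No schedule can then be optimal at both $h+1$ and $h+2$.

Finally, rearrange the three DCs in a myopic schedule into the order $j,k,i$. This lowers $R(S_{h+1})$ by $\varepsilon^3$, raises $R(S_{h+2})$ by at least $\eta\varepsilon^2$, and changes no other term of (1). For small $\varepsilon$ the TEDR increases. ∎

*4.1.3. Optimal policy.*

**Theorem 2.** *In Model A, fix $f$ and the discount factors in (1). The following are equivalent.*

1. *Condition U holds.*
2. *For every $\alpha$, every myopic schedule is uniformly optimal.*
3. *For every $\alpha$, some schedule is uniformly optimal.*
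4. *For every $\alpha$, some myopic schedule maximizes the TEDR.*

*Proof.* Assume statement 1, and fix a myopic schedule and a horizon $n$. Suppose that an optimal set $O$ of size $n$ contains $S_r$, where $r<n$, but omits the next myopic choice. Lemma 3, with $T=O\setminus S_r$, gives an optimal set containing $S_{r+1}$. Induction on $r$ shows that $S_n$ is optimal, which proves statement 2.

Statement 2 implies statement 3, and by (1) it implies statement 4. Each of these implies statement 1, by Lemma 4. ∎

Thus, when the myopic rule fails for some $\alpha$, no other rule can be optimal at all horizons for every $\alpha$. For geometric returns the same argument also bounds the loss when Condition U holds only approximately. The bound does not involve the number of DCs or series.

**Theorem 3.** *In Model B with geometric returns, fix any prior and supply, and put $K_{ij}(S)=\{1-R(S)\}\kappa_{ij}(S)$. Let $\delta\ge0$, and suppose that*

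$$K_{jk}(S)\ge\min\{K_{ij}(S),K_{ik}(S)\}-\delta$$

*for all $S$ and all distinct DCs $i,j,k\notin S$. If $R_n^*$ is the greatest reward from $n$ DCs, then every myopic schedule satisfies*

$$R(S_n)\ge\frac{R_n^*}{1+\delta\log\{1/(1-R_n^*)\}}.$$

*Proof.* Put $Z=1-R>0$ and $\Lambda=\log\{1/(1-R_n^*)\}$. Let $S$, $T$ and $i$ be as in Lemma 3, with $|S\cup T|=n$. Starting from $S^0=S$, form $S^{t+1}=S^t+k$, where $k$ minimizes $\kappa_{ik}(S^t)$ over the unused members of $T$. Stop when one member $j$ remains.

At each step $\kappa_{jk}\ge\kappa_{ik}-\delta/Z(S^t)$. Interactions are nonnegative, so gains cannot increase, and $g_j(S^t)\le g_i(S)$. Also $g_k(S^t)/Z(S^t)\le\log\{Z(S^t)/Z(S^{t+1})\}$. For $\Delta_t=g_j(S^t)-g_i(S^t)$, Lemma 1 therefore gives

$$\Delta_{t+1}=\Delta_t(1-g_k\kappa_{ik})+g_jg_k(\kappa_{ik}-\kappa_{jk})\le\max\{\Delta_t,0\}+\delta g_i(S)\log\frac{Z(S^t)}{Z(S^{t+1})}.$$

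Since $\Delta_0\le0$ and $1-R_n^*\le Z(S^t)\le1$, exchanging $j$ for $i$ loses at most $\delta\Lambda g_i(S)$. Transform an optimal set into $S_n$ by successive exchanges, as in Theorem 2. The myopic gains sum to $R(S_n)$, so $R_n^*-R(S_n)\le\delta\Lambda R(S_n)$. ∎

### 4.2. Model B (lead series)

*4.2.1. Background.* By Theorem 2, with geometric returns the myopic rule is always optimal exactly when the prior is ultrametric. We now recover hidden defects from the inequalities (2). We first find two series that interact identically with all the others. Unless they are proportional, they turn out to be linked to the others only through one all-or-nothing variable. They can then be merged, and the argument repeated.

*4.2.2. Optimal policy derivation.* A *history* is a finite list of selected DCs, each with a series and a value $x_\ell\in[0,1)$. Interactions are functions of the history.

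**Lemma 5.** *Let $m\ge2$, let the returns $d_r$ be arbitrary, and suppose that Condition U holds for every supply. Then there are distinct series $i,j$ such that $\kappa_{ik}=\kappa_{jk}$ for every $k\notin\{i,j\}$ and every history.*

*Proof.* On histories with $r$ DCs from each series, every interaction is a rational function of $x\in[0,1)^{mr}$. Shorter histories are included by setting coordinates to zero. For large $r$, therefore, each difference of two interactions that is nonzero at some history is a nonzero rational function. There are finitely many such differences, so at some history they are all nonzero.

Choose $i\ne j$ to maximize $\kappa_{ij}$ at that history. There, Condition U gives $\kappa_{jk}\ge\kappa_{ik}$ and $\kappa_{ik}\ge\kappa_{jk}$ for every other series $k$. By the choice of history, $\kappa_{ik}-\kappa_{jk}$ vanishes identically. ∎

In Lemmas 6–8 returns are geometric, the prior is ultrametric, and $i,j$ are as in Lemma 5. Let $s$ be the indicator of $(\theta_i,\theta_j)\ne(0,0)$, and let $\theta'$ be the vector of the other qualities. Two qualities are *proportional* if one is almost surely a constant multiple of the other.

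**Lemma 6.** *If $\theta_i$ and $\theta_j$ are not proportional, then $(\theta_i,\theta_j)$ and $\theta'$ are independent given $s=1$.*

*Proof.* Let $k\notin\{i,j\}$. Multiplying a weight $w$ by $1-y\theta_k$ multiplies $E[\theta_iw]$ and $E[\theta_jw]$ by the same factor, namely $1-yE[\theta_kw]\kappa_{ik}(w)$. Fix a weight $w'$ involving only $\theta'$. For every weight $u$ involving only $\theta_i$ and $\theta_j$, it follows that

$$\rho(u):=\frac{E[\theta_iuw']}{E[\theta_iu]}=\frac{E[\theta_juw']}{E[\theta_ju]}.\tag{3}$$

We show that $\rho$ is constant. Fix $u$, and write $L[Y]=E[Yu\{w'-\rho(u)\}]$, so that $L[\theta_i]=L[\theta_j]=0$. The qualities are not proportional and $u>0$, so the Cauchy–Schwarz inequality is strict:

$$\kappa_{ij}(u)^2<\kappa_{ii}(u)\kappa_{jj}(u).$$

Interchanging $i$ and $j$ if necessary, we may assume that $\kappa_{ii}(u)\ne\kappa_{ij}(u)$.

Apply (3) to the weight $u(1-y\theta_i)$, and subtract $\rho(u)$ from both ratios. For $0<y<1-\lambda$ this gives

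$$L[\theta_i^2]\,\{E[\theta_ju]-yE[\theta_i\theta_ju]\}=L[\theta_i\theta_j]\,\{E[\theta_iu]-yE[\theta_i^2u]\}.$$

Comparing coefficients of powers of $y$ gives two homogeneous linear equations for $L[\theta_i^2]$ and $L[\theta_i\theta_j]$. Up to sign, their determinant is

$$E[\theta_iu]^2\,E[\theta_ju]\,\{\kappa_{ii}(u)-\kappa_{ij}(u)\}\ne0.$$

Both unknowns therefore vanish, and so $L[\theta_i(1-y\theta_i)]=L[\theta_i(1-y\theta_j)]=0$. This says that

$$\rho(u(1-y\theta_i))=\rho(u(1-y\theta_j))=\rho(u).$$

By induction on the number of factors, $\rho(u)=\rho(1)$ for all $u$.

We now have $E[(\theta_i+\theta_j)u\{w'-\rho(1)\}]=0$ for all $u$. These weights span the polynomials in $\theta_i$ and $\theta_j$, which are dense in the continuous functions on $[0,1]^2$. Hence $E[w'\mid\theta_i,\theta_j]$ is almost surely constant on $\{s=1\}$. The weights $w'$ span the polynomials in $\theta'$, so the conditional distribution of $\theta'$ is also constant on that event. ∎

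**Lemma 7.** *If $(\theta_i,\theta_j)$ and $\theta'$ are independent given $s=1$, then the distribution of $(s,\theta')$ is an ultrametric prior on $m-1$ series.*

*Proof.* We may write $(\theta_i,\theta_j)=s\zeta$, where $\zeta\ne(0,0)$ is independent of $(s,\theta')$. Let $u$ and $w'$ be as above, and put $q=E[u(\zeta)]$. Averaging over $\zeta$ turns $u$ into $q^s$, and turns $\theta_iu$ into a positive multiple of $sq^s$. For $k,l\notin\{i,j\}$, it follows that $\kappa_{ik}(uw')$ and $\kappa_{kl}(uw')$ equal the interactions $\kappa_{sk}$ and $\kappa_{kl}$ of the merged prior at $q^sw'$.

Every weight for the merged prior has the form $q^sw'$ with $q\in(0,1]$. Every such $q$ arises from some $u=\{(1-y\theta_i)(1-y\theta_j)\}^r$. Indeed, $q$ is continuous in $y$, equals $1$ at $y=0$, and tends to $0$ as $r\to\infty$ when $y>0$.

All the inequalities (2) are therefore inherited, except for $\kappa_{ss}\ge\kappa_{sk}$. This one holds because $s$ is an indicator. ∎

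**Lemma 8.** *An ultrametric prior on $\{0,1\}^m$ is a defect forest in which every $\xi_v$ is an indicator.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Proportional indicators are equal, so the independence required in Lemma 7 holds either trivially or by Lemma 6. By induction, the merged prior is a forest of the stated kind. Merging any vertex that has only one child with that child, we may suppose that every vertex other than a leaf has at least two children.

Let $p_{10},p_{01},p_{11}$ be the probabilities of the three values of $\zeta$, and put

$$p^*=\frac{p_{11}}{(p_{11}+p_{10})(p_{11}+p_{01})}.$$

If $p_{11}>0$, consider two independent indicators with means

$$\frac{p_{11}}{p_{11}+p_{01}}\quad\text{and}\quad\frac{p_{11}}{p_{11}+p_{10}}.\tag{4}$$

They take the three nonzero values with probabilities $p^*p_{10}$, $p^*p_{01}$ and $p^*p_{11}$. So they are nonzero with probability $p^*$, and given this they are distributed as $\zeta$.

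*Case 1: $s$ forms a block by itself.* If $p_{11}=0$, replace it by the blocks $\{i\}$ and $\{j\}$. Otherwise replace it by a block of two independent series with means (4). With suitable constants $\pi_B$, this reproduces the original prior away from $0$.

*Case 2: $s$ is a leaf of a larger tree.* Let $c_s>0$ be the mean of the indicator at that leaf, and let $k$ be a leaf in another branch at its parent. Then $P(s=1\mid\theta_k=1)=c_s$, and therefore

$$\kappa_{ik}(1)=\kappa_{jk}(1)=\frac{c_s}{P(s=1)},\qquad\kappa_{ij}(1)=\frac{p^*}{P(s=1)}.$$

By (2), $p^*\ge c_s$, and in particular $p_{11}>0$. Replace the leaf $s$ by a vertex whose indicator has mean $c_s/p^*\le1$, with children $i$ and $j$ whose indicators have means (4). The new subtree is nonzero with probability $c_s$, and given this it is distributed as $\zeta$. The resulting forest is the original prior. ∎

*4.2.3. Optimal policy.*

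**Theorem 4.** *Consider Model B with geometric returns.*

(a) *If the prior is a defect forest, the myopic rule is always optimal.*

(b) *If every $\theta_i$ takes only the values $0$ and $1$, the myopic rule is always optimal if and only if the prior is a defect forest.*

(c) *Suppose that $m\ge3$, that every $\theta_i$ is almost surely positive, and that no two are proportional. Then the myopic rule is always optimal if and only if the series fall into mutually independent groups of size one or two, and each pair $\{i,j\}$ satisfies, for all weights,*

$$1/E[w]\le\kappa_{ij}(w)\le\min\{\kappa_{ii}(w),\kappa_{jj}(w)\}.$$

*Proof.* Parts (a) and (b) follow from Theorem 2 and Lemmas 2 and 8.

In (c), suppose that the prior is ultrametric. Since $s=1$ almost surely, Lemma 6 gives a pair independent of the other series. The prior of those series is again ultrametric, so we may remove pairs until at most one series remains.

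For any prior with such independent groups, series in different groups have interaction $1/E[w]$. Also $\kappa_{ii}(w)\ge1/E[w]$, by the Cauchy–Schwarz inequality. As $m\ge3$, condition (2) is then equivalent to the displayed inequalities. ∎

For the two-level prior with a common $\alpha$, part (a) recovers the even allocation of [1, Theorem 3]. Part (c) shows that it matters that the shared defects are fatal. If the prior has a density and does not factorize into single series and pairs, then some supply has no uniformly optimal schedule.

The geometric returns of [1] are also forced.

**Theorem 5.** *Take the two-level prior with $m\ge3$ and arbitrary returns $d_r\ge0$, where $d_0>0$. The myopic rule is always optimal if and only if $d_r=d_0\lambda^r$ for some $\lambda\in[0,1]$.*

*Proof.* For $\lambda<1$, sufficiency follows from Theorem 4(a) by rescaling. For $\lambda=1$, $F$ is linear, so all interactions vanish and Theorem 2 applies.

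Conversely, by Theorem 2 and Lemma 5 we may number the series so that $\kappa_{13}=\kappa_{23}$ identically. Thus $F_{13}F_2=F_{23}F_1$, where the subscripts denote unselected DCs from those series. If $N$ is the number of successes in the history, then

$$F_i=E[\theta_id_N],\qquad F_{ij}=E[\theta_i\theta_j(d_{N+1}-d_N)].$$

Take a history of $r$ DCs from series 1, and let each $x_\ell\to1$. In the limit $N=r\theta_1$, and after division by $b^2c^3$ the identity becomes

$$(d_{r+1}-d_r)\{cd_r+(1-c)d_0\}=d_r\{c(d_{r+1}-d_r)+(1-c)(d_1-d_0)\}.$$

Since $c<1$, this reduces to $d_{r+1}d_0=d_rd_1$. Hence $d_r=d_0\lambda^r$, with $\lambda=d_1/d_0\ge0$.

At the empty history, $\kappa_{11}=(1-\lambda)/(bcd_0)$ and $\kappa_{12}=c\kappa_{11}$. Condition U requires $\kappa_{11}\ge\kappa_{12}$, so $\lambda\le1$. ∎

### 4.3. Model C (feedback)

*4.3.1. Background.* Suppose that each project has a defect forest as its prior. Its state records the successes and failures in each series. The myopic rule now chooses a series with the greatest posterior probability of being good, breaking ties in a fixed way. After the first success it always chooses a series that is known to be good.

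*4.3.2. Optimal policy derivation.*

**Lemma 9.** *From any state with no successes, the myopic rule minimizes, simultaneously for all $t$, the probability $Z_t$ that the next $t$ DCs all fail.*

*Proof.* Use Model B with $\lambda=0$. The likelihood of the past failures is a weight, so by Lemma 2 the posterior is ultrametric. While failures continue, a deterministic policy follows a fixed list of series, and a randomized policy is a mixture of such lists. The gain from the next DC is proportional to the posterior probability that its series is good. The result follows from Theorem 2, applied to a supply of $t$ DCs from each series. ∎

**Lemma 10.** *In each project, the myopic rule has the property required by Theorem 1.*

*Proof.* Set-up periods involve no choice of series, so we may suppose that they are over. Fix $M$. Let $J_r$ be the optimal value after $r$ successes if every future DC succeeds independently with probability $\alpha$. Then

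$$J_r=\max\{M,\ -C+\alpha(\lambda^rV+\beta J_{r+1})+(1-\alpha)\beta J_r\}.\tag{5}$$

Using the same stopping rule from $r$ and from $r+1$ shows that

$$J_r-J_{r+1}\le\sum_{n\ge r}(\lambda^n-\lambda^{n+1})V\le\lambda^rV.$$

The right-hand side of (5) therefore cannot increase if $\alpha$ is replaced by a smaller probability. No DC has posterior success probability above $\alpha$, so $J_r$ bounds the value of every state with $r$ successes. For $r\ge1$, the myopic rule with optimal retirement attains this bound.

Now start with no successes. An optimal policy may be taken to follow a list of $n\le\infty$ series, retiring if all $n$ DCs fail. The first success, together with its continuation, is worth $Y=V+\beta J_1$. The value of the policy is

$$\sum_{0\le t<n}\beta^t\{(Z_t-Z_{t+1})Y-CZ_t\}+\beta^nZ_nM,$$

where $Z_0=1$ and the last term is absent if $n=\infty$.

For $1\le t<n$, the coefficient of $Z_t$ is $-\beta^{t-1}\{(1-\beta)Y+\beta C\}$. This is nonpositive because $J_1\ge-C/(1-\beta)$. For $1\le n<\infty$, the coefficient of $Z_n$ is $\beta^{n-1}(\beta M-Y)$. This is nonpositive because $J_1\ge M$. By Lemma 9, replacing the list by the myopic list of the same length cannot lower the value. ∎

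*4.3.3. Optimal policy.*

**Theorem 6.** *Consider Model C, with a defect forest as the prior of each project.*

(a) *Within a project, for every $n$, the myopic rule stochastically maximizes the number of successes among the first $n$ DCs.*

(b) *The following policy maximizes the expected discounted profit of the portfolio. Select series myopically within each project. Work on a project whose Gittins index under this rule is greatest, and stop when no index is positive.*

*Proof.* Let $\tau$ be the position of the first success, and fix $r\ge1$. Put $\psi(t)=P\{\mathrm{Bin}(n-t,\alpha)\ge r-1\}$ for $t\le n$, and $\psi(t)=0$ otherwise. Every DC has conditional success probability at most $\alpha$. Under any policy, the probability of at least $r$ successes is therefore at most $E[\psi(\tau)]$, with equality under the myopic rule. The function $\psi$ is nonincreasing, and by Lemma 9 the myopic rule makes $\tau$ stochastically smallest. This proves (a).

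Part (b) follows from Lemma 10 and Theorem 1, with stopping represented by an extra project whose rewards are zero. ∎

## 5. Conclusions

For equal development times and no feedback, one three-point inequality decides whether myopic selection is optimal for all individual success probabilities. For good or bad series with geometric returns, the priors that satisfy it are exactly the defect forests. The two levels and the identical parameters assumed in [1] can therefore be dropped. The features that matter are that the shared defects are nested and fatal, and that returns are geometric. Theorem 3 bounds the loss when the inequality holds only approximately. Under the assumptions of Model C, Theorem 6 settles the Bayesian choice raised in [1] between continuing, switching and stopping.

Several problems remain. Our results do not cover unequal development times within a project or set-up times for individual series, so they do not contain the cyclic policy theorem of [1]. For priors outside parts (b) and (c) of Theorem 4, we have the criterion (2) and the reduction in Lemmas 5–7, but no explicit list of solutions. Finally, Theorem 6 requires immediate reports of success or failure and a common $\alpha$ within each project. It does not treat delayed reports, or reports that indicate the cause of a failure.
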